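\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmax}{\bar{h}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A Short Proof of Double Integrator Consensus under Nonuniform Sampling and Changing Undirected Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns consensus of double integrator agents that exchange data at irregular times. The sampling intervals have an arbitrary given upper bound. The graph may change at every sample, provided that it stays undirected and connected and its nonzero Laplacian eigenvalues stay between two given positive numbers. A theorem of Sevim and Goren-Sumer states that one constant gain achieves consensus in this setting, and gives explicit bounds for it. We give a short, self-contained proof: after a change of variables, the triangle inequality reduces the whole network to one positive definite $2\times2$ matrix. The proof covers a strictly larger set of gains, described by two inequalities without auxiliary parameters, and it gives an exponential rate of convergence.
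\end{abstract}

\section{Introduction}
The consensus problem asks for a local feedback law that brings a network of agents into agreement. Double integrators are the basic model of agents that control their acceleration. On a digital network, the law has to tolerate both irregular sampling times and links that come and go.

Several works treat these two difficulties together. In \cite{GaoWang} it is shown that suitable gains and sampling periods exist under a spanning tree condition on the union of the graphs. In \cite{ZhanLi} the admissible sampling intervals are expressed through the maximum in-degree. In \cite{LiuHuang} a Riccati equation is used for leader-following consensus, with sampling intervals that are bounded away from zero and lie below a computed threshold. The closest work is that of Sevim and Goren-Sumer \cite{SG}. Their main result concerns connected undirected graphs. It states that a consensus gain exists for every prescribed bound $\hmax$ on the sampling intervals and every prescribed interval $[\lambda_2,\lambda_N]\subset(0,\infty)$ for the nonzero Laplacian eigenvalues, and it describes such gains by explicit inequalities. The argument uses a cited equivalence between consensus and stability, a similarity transformation with two free parameters, a Gershgorin type estimate for singular values, a sign analysis of four row and column sums, and a consistency analysis of the resulting inequalities.

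In this note we prove that result directly. We show that the position gain $a>0$ and the velocity gain $b>0$ give exponential consensus in the same setting whenever
\begin{equation}\label{eq:gains}
	2a<\lambda_2b^2 \qquad\text{and}\qquad 2b+a\hmax<\frac{4}{\hmax\lambda_N}.
\end{equation}
These conditions visibly have solutions, and every gain allowed in \cite{SG} satisfies them. The only tools are the triangle inequality and the spectral theorem for symmetric matrices. The exponential estimate also fills a gap in the arXiv version of \cite{SG}, where convergence is inferred from the fact that each step has norm less than one. All numbering and comments below refer to that version.

We work with the scaled position $rx$ and the combination $rx+v$, where $v$ is the velocity and $r=a/b$. The ingredients have earlier sources. The combination $rx+v$ is the classical sliding variable \cite{SlotineLi}, used for multiagent systems in \cite{RamirezSlotine,WPS}, among others. Comparing a vector of norms with a small linear system is the method of vector Lyapunov functions \cite{Bellman}. The plan of finding fixed coordinates in which every step contracts comes from \cite{SG}. Indeed, up to sign and order, our coordinates are the boundary case $\mu_1=0$, $\mu_2=b/a$ of the first factor of the transformation in \cite[(22)]{SG}. What we add is the observation that, with the coordinates tied to the gain in this way, one chain of scalar inequalities bounds every step by a \emph{symmetric} matrix $I-hM$. Here $h$ is the elapsed time, and $M$ depends on neither $h$ nor the graph.

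Section 2 recalls what is needed about Laplacians, and Section 3 sets up the problem. Section 4 contains the proof, recovers the bounds of \cite{SG} and explains the gap. Section 5 checks some numerical gains, and Section 6 concludes.

Throughout, $\abs{\cdot}$ is the Euclidean norm and $\norm{\cdot}$ is the induced matrix norm. For a symmetric matrix the latter is the largest absolute value of an eigenvalue. The vector of ones is denoted by $\one$.

\section{Preliminaries}
A weighted graph on $N\ge2$ nodes is given by weights $w_{ij}\ge0$ with $w_{ii}=0$. Its Laplacian $L$ is defined by $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$, so $L\one=0$. The graph is undirected if $w_{ij}=w_{ji}$ for all $i,j$. Such graphs are called balanced in \cite{SG}, and they have a spanning tree exactly when they are connected.

For an undirected graph, $L$ is symmetric and $y^TLy=\frac12\sum_{i,j}w_{ij}(y_i-y_j)^2$. If the graph is connected, the kernel of $L$ is therefore spanned by $\one$, and $\one^\perp$ has an orthonormal basis of eigenvectors with positive eigenvalues. When these eigenvalues lie in $[\lambda_2,\lambda_N]$, expanding in this basis gives
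\begin{equation}\label{eq:spectral}
	\abs{(\alpha I-\beta L)y}\le\max_{\lambda\in[\lambda_2,\lambda_N]}\abs{\alpha-\beta\lambda}\,\abs{y},
	\qquad y\in\one^\perp,\quad \alpha,\beta\in\R.
\end{equation}

\section{Problem Formulation}
Consider $N$ agents $\dot x_i=v_i$, $\dot v_i=u_i$, sampled at times $0=t_0<t_1<\cdots$ with $t_k\to\infty$. Let $L_k$ be the Laplacian of the graph at time $t_k$, and collect the positions, velocities and inputs in $x,v,u\in\R^N$. The distributed control law with gain $K=\mat{a&b}$ is
\begin{equation}\label{eq:law}
	u(t)=-L_k\bigl(ax(t_k)+bv(t_k)\bigr),\qquad t\in[t_k,t_{k+1}).
\end{equation}
It achieves \emph{consensus} if $x_i(t)-x_j(t)\to0$ and $v_i(t)-v_j(t)\to0$ for all $i,j$ and all initial states. Fix arbitrary numbers $\hmax>0$ and $0<\lambda_2\le\lambda_N$.

\begin{assumption}\label{as:main}
	For every $k$, we have $h_k:=t_{k+1}-t_k\le\hmax$, the graph at time $t_k$ is undirected and connected, and the nonzero eigenvalues of $L_k$ lie in $[\lambda_2,\lambda_N]$.
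\end{assumption}

No positive lower bound on $h_k$ is imposed, and the graphs need not come from a finite set.

Let $\tilde x,\tilde v\in\one^\perp$ be obtained from $x,v$ by subtracting their averages. Since $L_k\one=0$ and $\one^TL_k=0$, the pair $(\tilde x,\tilde v)$ obeys the same closed loop equations as $(x,v)$. Consensus means that $\tilde x(t)$ and $\tilde v(t)$ tend to zero.

\section{Main Results}
\subsection{Consensus and Existence of a Controller}
For $a,b>0$ satisfying \eqref{eq:gains}, put
\[
	r:=\frac ab,\qquad
	\delta:=\min\Bigl\{b\lambda_2-2r,\ \frac2{\hmax}-\Bigl(b+\frac{a\hmax}2\Bigr)\lambda_N\Bigr\},\qquad
	M:=\mat{r&-r\\-r&r+\delta}.
\]
Conditions \eqref{eq:gains} say exactly that $\delta>0$. Since $r>0$ and $\det M=r\delta$, the matrix $M$ is positive definite. Let $\rho>0$ be its smaller eigenvalue.

\begin{theorem}\label{thm:main}
	Let Assumption \ref{as:main} hold and let $a,b>0$ satisfy \eqref{eq:gains}. Then control law \eqref{eq:law} achieves consensus. More precisely, with
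	\[
		p:=r\tilde x,\qquad q:=r\tilde x+\tilde v,\qquad V:=\sqrt{\abs p^2+\abs q^2},
	\]
	we have $V(t)\le e^{-\rho t}V(0)$ for all $t\ge0$.
\end{theorem}

\begin{proof}
	Let $t=t_k+h$ with $0\le h\le h_k$, and write $p_k=p(t_k)$, $q_k=q(t_k)$. On this sampling interval the initial velocity is $q_k-p_k$ and the acceleration is the constant $-bL_kq_k$. Integrating, we get
	\begin{align*}
		p(t)&=(1-rh)\,p_k+rh\bigl(I-\tfrac12bhL_k\bigr)q_k,\\
		q(t)&=-rh\,p_k+\bigl((1+rh)I-(bh+\tfrac12ah^2)L_k\bigr)q_k.
	\end{align*}
	By the definition of $\delta$ and because $h\le\hmax$, every $\lambda\in[\lambda_2,\lambda_N]$ satisfies
	\begin{equation}\label{eq:chain}
		(2r+\delta)h\ \le\ bh\lambda\ \le\ (bh+\tfrac12ah^2)\lambda\ \le\ 2-\delta h.
	\end{equation}
	From this chain we read off
	\[
		rh\le1,\qquad
		\abs{1-\tfrac12bh\lambda}\le1,\qquad
		\abs{1+rh-(bh+\tfrac12ah^2)\lambda}\le1-(r+\delta)h.
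	\]
	The triangle inequality and \eqref{eq:spectral} now give, entry by entry,
	\[
		\mat{\abs{p(t)}\\ \abs{q(t)}}
		\le\mat{1-rh&rh\\ rh&1-(r+\delta)h}\mat{\abs{p_k}\\ \abs{q_k}}
		=(I-hM)\mat{\abs{p_k}\\ \abs{q_k}}.
	\]
	The $2\times2$ matrix $I-hM$ is symmetric with nonnegative trace, so its norm is its larger eigenvalue, $1-\rho h$. Hence $V(t_k+h)\le e^{-\rho h}V(t_k)$. The sampling intervals cover $[0,\infty)$, so iteration gives $V(t)\le e^{-\rho t}V(0)$ for all $t$. In particular $\tilde x=p/r$ and $\tilde v=q-p$ tend to zero.
\end{proof}

\begin{corollary}\label{cor:exist}
	For any $\hmax>0$ and $0<\lambda_2\le\lambda_N$, the gains
	\[
		b=\frac1{\hmax\lambda_N},\qquad a=\frac{\lambda_2b^2}4
	\]
	achieve consensus for every $N$ and all sampling times and graphs that satisfy Assumption \ref{as:main}.
\end{corollary}

\begin{proof}
	We have $2a<\lambda_2b^2$ and $2b+a\hmax\le2b+b/4<4b$, which is \eqref{eq:gains}.
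\end{proof}

\subsection{The Bounds of Sevim and Goren-Sumer}
The gains of \cite{SG} depend on two parameters $0<\mu_1<\mu_2$. With $s:=\mu_1+\mu_2$, they are
\begin{equation}\label{eq:SGgain}
	K=\mat{k_1&k_2}\mat{\mu_2-\mu_1&-s\\0&2}^{-1},
\end{equation}
where, by \cite[(24)--(26)]{SG},
\begin{equation}\label{eq:SG}
	0<k_1<c_1,\qquad c_2<k_2<c_3,\qquad 0<k_2-k_1<c_4,
\end{equation}
and
\begin{align*}
	c_1&:=\frac{2(\mu_2-\mu_1)}{\hmax\lambda_N(s+\hmax)},
	&c_2&:=\frac4{\lambda_2s},\\
	c_3&:=\frac1{\lambda_N}\min\Bigl\{\frac2{\hmax},\frac4{2\mu_1+\hmax}\Bigr\},
	&c_4&:=\frac4{\lambda_N(s+\hmax)}.
\end{align*}

\begin{corollary}\label{cor:SG}
	Every gain $K=\mat{a&b}$ given by \eqref{eq:SGgain} and \eqref{eq:SG} has $a,b>0$ and satisfies \eqref{eq:gains}. It therefore achieves consensus under Assumption \ref{as:main}.
\end{corollary}

\begin{proof}
	Equation \eqref{eq:SGgain} says that $k_1=a(\mu_2-\mu_1)$ and $k_2=2b-as$. So \eqref{eq:SG} implies
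	\[
		0<a(s+\hmax)<\frac2{\hmax\lambda_N},\qquad
		\frac4{\lambda_2s}<2b-as<\frac2{\hmax\lambda_N}.
	\]
	The sum of the two upper bounds is the second condition in \eqref{eq:gains}. The lower bounds give $a>0$ and $2b>as+4/(\lambda_2s)\ge4\sqrt{a/\lambda_2}$. Thus $b>0$ and $\lambda_2b^2>4a>2a$.
\end{proof}

The inclusion is strict for all $\hmax,\lambda_2,\lambda_N$: the gains $b=1/(\hmax\lambda_N)$ and $a=\lambda_2b^2/3$ satisfy \eqref{eq:gains} but not $\lambda_2b^2>4a$.

Existence of a controller no longer depends on the consistency criterion \cite[Corollary 4]{SG}. For completeness we give a short proof of it as well.

\begin{proposition}[\cite{SG}]
	Inequalities \eqref{eq:SG} have a solution if and only if $c_2<c_3$, that is,
	\[
		\frac{\mu_1+\mu_2}{\hmax+\max\{\hmax,2\mu_1\}}>\frac{\lambda_N}{\lambda_2}.
	\]
\end{proposition}

\begin{proof}
	Necessity is clear. For sufficiency, note that
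	\[
		\lambda_N(c_1+c_4)=\frac{\mu_2-\mu_1}{s+\hmax}\cdot\frac2{\hmax}
		+\frac{2\mu_1+\hmax}{s+\hmax}\cdot\frac4{2\mu_1+\hmax}
	\]
	is a weighted average of the two numbers whose minimum is $\lambda_Nc_3$. Hence $c_1+c_4\ge c_3$. Take any $k_2\in(c_2,c_3)$ and $k_1=k_2c_1/(c_1+c_4)$.
\end{proof}

\subsection{A Remark on General Linear Dynamics}
Nothing above depends on this subsection, which explains why we proved a rate. In \cite{SG} the double integrator result is deduced from a criterion for agents $\dot z_i=Az_i+Bu_i$ with the held input $u_i=K\sum_jw_{ij}(t_k)(z_j(t_k)-z_i(t_k))$. The criterion \cite[Theorems 3 and 4]{SG} asks for an invertible $T$ such that
\begin{equation}\label{eq:criterion}
	\norm{T^{-1}S(h,\lambda)T}<1,\qquad
	S(h,\lambda):=e^{Ah}-\lambda\int_0^he^{A\tau}\,d\tau\,BK,
\end{equation}
for all $h\in(0,\hmax)$ and $\lambda\in\Lambda$. Here either
\begin{enumerate}
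	\item[(i)] the graphs are as in Assumption \ref{as:main} and $\Lambda=[\lambda_2,\lambda_N]$, or
	\item[(ii)] the graph is a fixed directed graph with a spanning tree, which is equivalent to zero being an algebraically simple eigenvalue of $L$ \cite{Lewis}, and $\Lambda$ consists of the other eigenvalues.
\end{enumerate}

Without a further restriction, \eqref{eq:criterion} does not imply consensus. Take two scalar agents with $A=0$, $B=K=T=1$, $w_{12}=w_{21}=\frac12$ and $\hmax=2$. Then $\Lambda=\{1\}$ and $S(h,1)=1-h$, so \eqref{eq:criterion} holds. But for $h_k=2-(k+2)^{-2}$, the distance between the agents at time $t_k$ tends to $\prod_{m\ge2}(1-m^{-2})=\frac12$ times its initial value. The modal decomposition used in \cite{SG} does give the following.

\begin{proposition}
	In cases (i) and (ii), condition \eqref{eq:criterion} implies that $z_i(t)-z_j(t)\to0$ for all $i,j$, provided that the $h_k$ lie in a compact subset of $(0,\hmax)$.
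\end{proposition}

\begin{proof}
	By compactness, $\norm{T^{-1}S(h_k,\lambda)T}\le\theta<1$ for all $k$ and $\lambda\in\Lambda$. Subtract the average state from each $z_i$ and apply $T^{-1}$. The Laplacian is then replaced by its compression to $\one^\perp$, whose eigenvalues lie in $\Lambda$. In case (i), an orthonormal eigenbasis makes step $k$ block diagonal with blocks $T^{-1}S(h_k,\lambda)T$, so the step has norm at most $\theta$. In case (ii), one Schur basis makes all steps block upper triangular, with these diagonal blocks and uniformly bounded other blocks. A nonnegative sequence with $y_{k+1}\le\theta y_k+o(1)$ tends to zero, so the block components tend to zero in turn, starting from the last. In both cases the centered state between samples is bounded in norm by a fixed multiple of its last sampled norm.
\end{proof}

Theorem \ref{thm:main} needs no such restriction, because its contraction factor is $1-\rho h_k$ and $\sum_kh_k=\infty$.

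\section{Numerical Examples}
Conditions \eqref{eq:gains} can be checked by hand for a given gain, without a search for $\mu_1$ and $\mu_2$. We use the data of the two examples in \cite{SG}.

\begin{example}
	Let $\hmax=3$, $\lambda_2=0.3$ and $\lambda_N=6$. For the gain $K=\mat{0.0009&0.1093}$ used there, \eqref{eq:gains} reads $0.0018<0.00358\ldots$ and $0.2213<2/9$. The gain $K=\mat{0.001&0.1}$ also qualifies, since $0.002<0.003$ and $0.203<2/9$. It has $\lambda_2b^2<4a$, so no choice of parameters in \eqref{eq:SGgain} and \eqref{eq:SG} produces it.
\end{example}

\begin{example}
	Let $\hmax=1$, $\lambda_2=5$ and $\lambda_N=60$. For $K=\mat{0.0013&0.032}$, \eqref{eq:gains} reads $0.0026<0.00512$ and $0.0653<1/15$.
\end{example}

\section{Conclusion}
For double integrators with bounded sampling intervals, on changing connected undirected graphs whose nonzero Laplacian eigenvalues lie in $[\lambda_2,\lambda_N]$, consensus follows from the single chain of inequalities \eqref{eq:chain}. This yields the existence theorem and the explicit bounds of \cite{SG}, with a larger set of gains and a rate that depends only on the gain, $\hmax$, $\lambda_2$ and $\lambda_N$.

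Conditions \eqref{eq:gains} are sufficient, and we do not claim that they are necessary. A natural next question is to describe the exact set of gains that work for all admissible sampling times and graphs.

\end{document}
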